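# A Counting Argument for Set-Wise Multiple Testing, With Application to the Data-Driven GLIS Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-course experiments, genes with a given temporal pattern can be selected by ranking estimated posterior null probabilities and stopping when their running average exceeds the test level. The main theorem of Sun and Wei (2011) states that, with consistent parameter estimates, this procedure asymptotically attains the nominal false set rate and the missed set rate of an oracle. We give an elementary proof under conditions implicit in theirs: the posterior probability is continuous in the parameters, its distribution has no atoms, and the level is attainable. One deterministic inequality compares the numbers of rejections of the two procedures. No convergence of cutoffs, delta method, or empirical process argument is needed. Under the last two conditions, the proof also gives finite-sample bounds that are linear in the mean absolute error of the estimated probabilities. Examples show that neither of these two conditions can simply be deleted.

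KEY WORDS: Compound decision problem; False set rate; Hidden Markov models; Missed set rate; Oracle inequality; Step-up procedure.

## 1. INTRODUCTION

A two-condition time-course experiment follows thousands of genes over a few time points. At each time a gene is either equally expressed (EE) or differentially expressed (DE), and the investigator seeks the genes whose states follow a prescribed pattern, such as a late response. Sun and Wei (2011) modeled the states by a hidden Markov model (HMM). They ranked genes by the posterior probability that the pattern is absent, called the generalized local index of significance (GLIS). Their main result, Theorem 4, says that a step-up procedure based on estimated GLIS values asymptotically has the nominal false set rate (FSR), and the same missed set rate (MSR) as an oracle that knows the parameters.

Their proof, in the line of Sun and Cai (2007, 2009), shows that the data-driven cutoff converges to the oracle cutoff. Three issues arise on this route: (i) *dependence*, since all estimated statistics share one parameter estimate and appear inside indicator functions; (ii) *inversion*, since convergence of an estimated error curve must be turned into convergence of its crossing point; and (iii) *transfer*, since the error rates must then be evaluated at a random cutoff. Sun and Wei appeal, respectively, to a weak law for triangular arrays, the functional delta method, and the asymptotic equivalence of the error rates with their marginal versions.

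The same step-up rule has since been analyzed in other models. Abraham, Castillo, and Gassiat (2022) treated a nonparametric HMM. Cao, Chen, and Zhang (2022) obtained asymptotic false discovery rate control from consistency in the empirical $L_1$ norm, which we also use, by a uniform comparison of empirical distribution functions. The closest quantitative result we know is that of Marandon et al. (2022, Theorem 2), for clustering with abstention. It relies on finite Vapnik–Chervonenkis dimensions and on Lipschitz conditions for the distribution of the statistic and for the oracle cutoff. Its remainder involves the square root of the parameter error.

This article avoids all three issues by comparing counts instead of cutoffs. Charge each rejected gene its GLIS value minus the level $\alpha$. Both procedures stop when the total charge is nearly zero, and a short deterministic lemma shows that they must then reject nearly the same number of genes. A set with zero total charge has a posterior expected fraction $1-\alpha$ of true discoveries, so equal counts give equal power. Beyond conditioning, the only probabilistic tools are the variance of a sample mean and bounded convergence.

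Several ingredients are borrowed. Viewing the posterior null probability minus $\alpha$ as a charge against a budget is the knapsack interpretation used by Basu et al. (2018). The lemma combines the Neyman–Pearson exchange inequality with the familiar bound on a Lagrange multiplier by the slack of a strictly feasible point (see, e.g., Nedić and Ozdaglar 2009). The formula for the error rate at a fixed cutoff is due to Storey (2003). Our contribution is to combine them so that no cutoff has to converge. Each is proved below in the form needed.

Section 2 describes the model, procedures, and conditions. Section 3 states the results, and the Appendix proves them.

## 2. SET-WISE TESTING IN A HIDDEN MARKOV MODEL

### 2.1 Model and Error Rates

Gene $i\in[m]=\{1,\ldots,m\}$ has hidden states $\boldsymbol\theta_i\in\{0,1\}^K$, with 1 denoting DE, and data $\mathbf e_i=(\mathbf e_{i1},\ldots,\mathbf e_{iK})$. The pairs $(\boldsymbol\theta_i,\mathbf e_i)$ are independent and identically distributed (iid). Each $\boldsymbol\theta_i$ is a possibly inhomogeneous Markov chain, and the $\mathbf e_{ik}$ are independent given the states.

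The vector $\mathbf e_{ik}$ holds $n_1$ and $n_2$ replicates under the two conditions, drawn independently from a density $h_k(\cdot\mid\mu)$ with latent mean $\mu\sim G_k$. The two conditions share one latent mean under EE and have independent latent means under DE. Let $\Psi$ collect all the parameters. In every limit, $m\to\infty$ with the model and the level $\alpha\in(0,1)$ fixed.

Fix a null space $\Theta_0\subset\{0,1\}^K$. Put $\vartheta_i=I(\boldsymbol\theta_i\notin\Theta_0)$ and $\rho=P(\vartheta_i=1)$. For a rejection set $A\subset[m]$ determined by the data,

$$
\mathrm{FSR}(A)=E\left\{\frac{\sum_{i\in A}(1-\vartheta_i)}{|A|\vee1}\right\},\qquad
\mathrm{MSR}(A)=E\left\{\frac{\sum_{i\notin A}\vartheta_i}{(\sum_i\vartheta_i)\vee1}\right\}.
$$

Write $T_\psi(\mathbf e)=P_\psi(\vartheta_1=0\mid\mathbf e_1=\mathbf e)$. The GLIS statistics $T_i=T_\Psi(\mathbf e_i)$ are iid with mean $1-\rho$. Independence across genes gives

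$$
E(1-\vartheta_i\mid\mathbf e_1,\ldots,\mathbf e_m)=T_i. \tag{2.1}
$$

### 2.2 The Oracle and Data-Driven Procedures

The oracle procedure, (5.7) in Sun and Wei (2011), rejects $O=\{i:T_i<c_{\rm OR}\}$, where

$$
c_{\rm OR}=\sup\{c\in(0,1):\varphi(c)\le\alpha\},\qquad \varphi(c)=\mathrm{FSR}(\{i:T_i<c\}). \tag{2.2}
$$

This cutoff is defined by the exact FSR, so it depends on $m$.

The data-driven procedure, their (5.9), sorts estimates $\hat T_i$ in increasing order, with ties broken by index. It rejects the set $R$ of the first $k$ genes, where

$$
k=\max\Big\{0\le j\le m:\ \sum_{l=1}^j(\hat T_{(l)}-\alpha)\le0\Big\}. \tag{2.3}
$$

The subscripts OR and DD denote the error rates of $O$ and $R$.

### 2.3 Conditions

Parameters range over a Borel subset of a complete separable metric space with metric $d$, and $T_\psi(\mathbf e)$ is jointly Borel measurable. We refer to three conditions.

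* **(C1)** For almost every $\mathbf e$, the map $\psi\mapsto T_\psi(\mathbf e)$ is continuous at $\Psi$.
* **(C2)** The distribution of $T_1$ has no atoms.
* **(C3)** The level is attainable: $P(T_1<\alpha)>0$ and $\alpha\le1-\rho$.

Sun and Wei do not list these in their Theorem 4, but their argument uses all three. They apply the continuous mapping theorem to the parameter estimate, which is (C1). Their Section 5.2 gives the test statistic a density, which implies (C2). Their proof ends by equating the marginal FSR, $E(T_1\mid T_1<c)$, with $\alpha$ at the oracle cutoff, and under (C2) this implies (C3). Section 3.3 shows that the statement without any conditions is false.

## 3. MAIN RESULTS

### 3.1 A Counting Inequality

For $x\in\mathbb R^m$ and $A\subset[m]$, define the *charge* of $A$ and the *budget* of $x$ by

$$
x(A)=\frac1m\sum_{i\in A}x_i,\qquad b(x)=\frac1m\sum_{i=1}^m\max(-x_i,0).
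$$

Call $A$ a *cut* of $x$ if there is a $\tau\ge0$ such that $x_i\le\tau$ on $A$ and $x_i\ge\tau$ off $A$. A cut contains every $i$ with $x_i<0$.

**Lemma 1.** *Let $A$ be a cut of $x$ and $B$ a cut of $y$. Put $\Delta=\big||A|-|B|\big|/m$ and $D=m^{-1}\sum_i|x_i-y_i|$. Then*

$$
\min\{b(x),b(y)\}\,\Delta\le2|x(A)|+2|y(B)|+D .
$$

The cutoffs do not appear in this inequality, so they never have to be estimated.

### 3.2 Performance of the Data-Driven Procedure

We apply Lemma 1 to the charges $T_i-\alpha$ and $\hat T_i-\alpha$. Define

$$
\beta=E\max(\alpha-T_1,0),\qquad \varepsilon_m=\frac1m\sum_{i=1}^mE|\hat T_i-T_i|,\qquad r_m=\varepsilon_m+m^{-1/2}.
$$

Under (C3), both $\beta$ and $\rho$ are positive.

**Theorem 1.** *In the model of Section 2.1, assume (C3). Let the $\hat T_i$ be any $[0,1]$-valued functions of the full data. Then, for every $m$,*

$$
|\mathrm{FSR}_{\rm DD}-\alpha|\le\frac{4r_m}{\beta}.
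$$

*If (C2) also holds, then $\mathrm{FSR}_{\rm OR}=\alpha$ and*

$$
|\mathrm{MSR}_{\rm DD}-\mathrm{MSR}_{\rm OR}|\le\frac{10\,r_m}{\rho\beta}.
$$

Theorem 4 of Sun and Wei follows once $\varepsilon_m\to0$. The estimator may be computed from the genes being tested, and no rate of convergence is required.

**Theorem 2.** *In the model of Section 2.1, assume (C1). Let $\hat\Psi\xrightarrow{p}\Psi$ and $\hat T_i=T_{\hat\Psi}(\mathbf e_i)$.*

*(a) Under (C3), $\mathrm{FSR}_{\rm DD}=\alpha+o(1)$.*

*(b) Under (C2), $\mathrm{MSR}_{\rm DD}=\mathrm{MSR}_{\rm OR}+o(1)$ for every $\alpha\in(0,1)$.*

Their Theorem 3, for known parameters, is the case $\hat\Psi=\Psi$. There (2.1) and (2.3) give $\mathrm{FSR}\le\alpha$ for every $m$, and part (b) gives the MSR statement.

As in the source, the benchmark is the oracle (2.2). Optimizing over all compound rules under an exact FSR constraint is a different problem (Heller and Rosset 2021; Nie and Wu 2023).

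### 3.3 The Role of the Conditions

In the Gamma–Gamma model that Sun and Wei use for their simulations and data analysis, only the condition on the level remains. In general, neither (C2) nor (C3) can be deleted.

**Proposition 1.**

*(a) In the Gamma–Gamma model, (C1) holds and (C3) implies (C2).*

*(b) If (C2) holds and (C3) fails, then $\mathrm{FSR}_{\rm DD}\not\to\alpha$ for $\hat\Psi=\Psi$.*

*(c) There is a model satisfying (C1) and (C3) in which, for $\hat\Psi=\Psi$, $\mathrm{MSR}_{\rm DD}\to1/4$ and $\mathrm{MSR}_{\rm OR}\to1/2$.*

This proposition is not used in proving the theorems.

## APPENDIX: PROOFS

### Proof of Lemma 1

By symmetry, assume $|B|\ge|A|$. Let $\tau$ be a threshold for the cut $A$. The set $A$ minimizes $\sum_{i\in S}(x_i-\tau)$ over all $S\subset[m]$. Comparing it with $B$ gives

$$
\tau\Delta\le x(B)-x(A)\le|y(B)|+D+|x(A)|.
$$

Also, $A$ contains all negative coordinates of $x$, and its other coordinates are at most $\tau$. Hence $x(A)\le\tau-b(x)$. Since $\Delta\le1$, it follows that $b(x)\Delta\le\tau\Delta+|x(A)|$. Combining the two bounds proves the lemma. ∎

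### Proof of Theorem 1

Put $x_i=T_i-\alpha$, $y_i=\hat T_i-\alpha$, and $D=m^{-1}\sum_i|x_i-y_i|$. Then $ED=\varepsilon_m$ and $Eb(x)=\beta$. Moreover, $|b(x)-b(y)|\le D$, and $|x(A)-y(A)|\le D$ for every $A$. If $\bar Z$ is the mean of $m$ iid variables taking values in an interval of length one, then its variance is at most $1/(4m)$, so

$$
E|\bar Z-E\bar Z|\le\frac1{2\sqrt m}. \tag{A.1}
$$

(i) *The set $R$ is a cut of $y$ with small charge.* If $k<m$, the $k$th partial sum in (2.3) is nonpositive and the next is positive. Thus $R$ is a cut with $\tau=y_{(k+1)}\in(0,1]$, and $|y(R)|\le1/m$.

If $k=m$, then $R$ is a cut with $\tau=1$. Since $Ex_1=1-\rho-\alpha\ge0$, in this case $0\ge y(R)\ge x([m])-Ex_1-D$.

In both cases $|y(R)|\le1/m+|x([m])-Ex_1|+D$. Define $W=|y(R)|+D+|b(x)-\beta|$. Two applications of (A.1) give

$$
E|x(R)|\le EW\le m^{-1}+m^{-1/2}+2\varepsilon_m\le2r_m. \tag{A.2}
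$$

(ii) *Validity.* By (2.1), $\mathrm{FSR}_{\rm DD}=EF$, where $F=\sum_{i\in R}T_i/(|R|\vee1)\in[0,1]$. The set $R$ contains every negative coordinate of $y$, and each is at least $-1$, so $b(y)\le|R|/m$. Therefore

$$
\beta|F-\alpha|\le\frac{|R|}{m}|F-\alpha|+|b(y)-\beta|=|x(R)|+|b(y)-\beta|\le2W .
$$

This holds also when $R$ is empty. Taking expectations proves the first bound.

(iii) *The set $O$ is a cut of $x$ with small charge.* Assume (C2) from now on. By (2.1), $\varphi(c)\le c$. Hence $c_{\rm OR}\ge\alpha$, and $O$ is a cut with $\tau=c_{\rm OR}-\alpha$.

For each fixed $c$, almost surely no $T_i$ equals $c$. So $\varphi$ is continuous on $[0,1]$ by bounded convergence, and $\varphi(1)=1-\rho\ge\alpha$. It follows from (2.2) that $\mathrm{FSR}_{\rm OR}=\varphi(c_{\rm OR})=\alpha$. In particular, $p=P(T_1<c_{\rm OR})>0$.

Given $O$, each $T_i$ with $i\in O$ has mean $q=E(T_1\mid T_1<c_{\rm OR})$. Thus $\alpha=q\{1-(1-p)^m\}$, and

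$$
0\le Ex(O)=p(q-\alpha)=pq(1-p)^m\le\frac1{m+1}\le\frac1{2\sqrt m}.
$$

Here we used that $(m+1)p(1-p)^m$ is a binomial probability. Since $x(O)$ is the mean of the iid variables $x_iI(T_i<c_{\rm OR})\in[-\alpha,1-\alpha]$, (A.1) yields

$$
E|x(O)|\le m^{-1/2}\le r_m. \tag{A.3}
$$

(iv) *Comparison with the oracle.* Let $\Delta=\big||O|-|R|\big|/m$. Both $b(x)$ and $b(y)$ are within $|b(x)-\beta|+D$ of $\beta$. Lemma 1 therefore gives $\beta\Delta\le2|x(O)|+2W$, so

$$
E\Delta\le6r_m/\beta. \tag{A.4}
$$

It remains to express the MSR through the count and the charge. For any rejection set $A$, let $N=\sum_i\vartheta_i$ and $U=\sum_{i\notin A}\vartheta_i/(N\vee1)\in[0,1]$. By (2.1),

$$
E(UN/m)=\rho-E\Big\{\frac1m\sum_{i\in A}(1-T_i)\Big\}=\rho-(1-\alpha)\frac{E|A|}{m}+Ex(A).
$$

Since $EU=\mathrm{MSR}(A)$ and $|\rho U-UN/m|\le|\rho-N/m|$, (A.1) gives

$$
\Big|\rho\,\mathrm{MSR}(A)-\rho+(1-\alpha)\frac{E|A|}{m}-Ex(A)\Big|\le\frac1{2\sqrt m}. \tag{A.5}
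$$

Apply this to $R$ and to $O$, and use (A.2)–(A.4) and $\beta\le1$:

$$
\rho\,|\mathrm{MSR}_{\rm DD}-\mathrm{MSR}_{\rm OR}|\le E\Delta+E|x(R)|+E|x(O)|+m^{-1/2}\le\frac{10\,r_m}{\beta}.\qquad∎
$$

### Proof of Theorem 2

Let $\omega_\eta(\mathbf e)=\sup\{|T_\psi(\mathbf e)-T_\Psi(\mathbf e)|:d(\psi,\Psi)\le\eta\}$. By the convention of Section 2.3, this function is measurable for the completed law of $\mathbf e_1$. However $\hat\Psi$ depends on the data,

$$
\varepsilon_m\le E\omega_\eta(\mathbf e_1)+P\{d(\hat\Psi,\Psi)>\eta\}.
$$

Let $m\to\infty$ and then $\eta\downarrow0$. Consistency, (C1), and bounded convergence give $\varepsilon_m\to0$. Under (C3), both assertions now follow from Theorem 1.

To extend (b) to unattainable levels, assume (C2), which implies $\rho>0$. There are two cases.

*Case 1: $\alpha>1-\rho$.* The function $\varphi$ is continuous with $\varphi(1)<\alpha$, so $c_{\rm OR}=1$ and $O=[m]$ almost surely. By (A.1) and $\varepsilon_m\to0$, we have $y([m])\xrightarrow{p}1-\rho-\alpha<0$. Hence $P(R=[m])\to1$, and both MSRs tend to 0.

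*Case 2: $P(T_1<\alpha)=0$.* Here $\alpha\le1-\rho$, which is the only part of (C3) used for (A.2) and (A.3). Almost surely all $x_i$ are positive, so for every $A$ and every $\eta>0$,

$$
\frac{|A|}{m}\le\frac1m\sum_iI(x_i<\eta)+\frac{x(A)}{\eta}.
$$

Take expectations with $A=R$ and $A=O$. Letting $m\to\infty$ and then $\eta\downarrow0$ gives $E|R|/m\to0$ and $E|O|/m\to0$. By (A.5), both MSRs tend to 1. ∎

### Proof of Proposition 1

(a) In the Gamma–Gamma model, observations at a given time have a Gamma distribution with shape $\kappa$, whose rate has a Gamma distribution with shape $\kappa_0$ and rate $\nu$. The joint density of $n$ replicates sharing one rate is

$$
g_n(z)=\frac{\nu^{\kappa_0}\,\Gamma(n\kappa+\kappa_0)}{\Gamma(\kappa)^n\,\Gamma(\kappa_0)}\cdot\frac{(\prod_jz_j)^{\kappa-1}}{(\nu+\sum_jz_j)^{n\kappa+\kappa_0}}.
$$

The EE and DE densities are $g_{n_1+n_2}$ and the product $g_{n_1}g_{n_2}$. Both are positive, continuous in the parameters, and real analytic on the positive orthant. By Bayes' formula, (C1) holds and $T_\Psi$ is real analytic.

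Under (C3), $T_\Psi$ is not constant, because its mean is at least $\alpha$ and it takes values below $\alpha$. A real analytic function on a connected open subset of Euclidean space either vanishes identically or has a Lebesgue-null zero set (Mityagin 2020). Applying this to $T_\Psi-t$ for each $t$ gives (C2).

(b) In Case 1 above, $\mathrm{FSR}_{\rm DD}\to1-\rho<\alpha$. In Case 2 with $\hat\Psi=\Psi$, the set $R$ is almost surely empty, so $\mathrm{FSR}_{\rm DD}=0$.

(c) Take $K=n_1=n_2=1$ and $\Theta_0=\{0\}$. Let $G_1$ be uniform on $\{1,2\}$, and let $h_1(\cdot\mid\mu)$ be uniform on $(\mu-\frac12,\mu+\frac12)$. The only parameter is $\rho$. Set $\rho=2/3$ and $\alpha=1/4$.

With probability $1/3$ the two observations fall in different unit intervals, and then $T_1=0$. Otherwise $T_1=1/2$. Conditions (C1) and (C3) hold.

We have $\varphi(c)=0$ for $c\le1/2$ and $\varphi(c)=1/3$ for $c>1/2$. The oracle therefore rejects exactly the $N_0$ genes with $T_i=0$. The step-up procedure rejects these and $\min(N_0,m-N_0)$ others. Since $N_0/m\xrightarrow{p}1/3$, the expectation of $m^{-1}\sum_{i\in A}(1-T_i)$ tends to $1/3$ for $A=O$ and to $1/2$ for $A=R$. Inequality (A.5), whose derivation does not use (C2), gives the stated limits. ∎
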